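# A Square-Root Law for Distributed Device Detection and Resource Allocation in M2M Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long $K$ active devices in a large *machine-to-machine* (M2M) network need to detect one another and to divide $K$ resource blocks among themselves. With single-antenna receivers, schemes based on *compressed sensing* (CS) or on a common feedback message take a time nearly linear in $K$. We show that under reciprocal Rayleigh fading the optimal time is roughly $\sqrt K$, without channel knowledge or antenna arrays. Suppose that the channel is static, the population is polynomial in $K$, and at least $K^{3/2+\epsilon}$ devices are awake. Then the optimal acquisition time is $\Theta(\sqrt{K/\log K})$ for collision-free scheduling and $\Theta(\sqrt{K\log\log K/\log K})$ for ranking by identity. It is $\Theta(\sqrt K+K_I)$ if each active device must detect the at most $K_I$ active members of its cluster. We also determine the dependence on the coherence time. If only the active devices are awake, $\mathcal O(K^{2/3+\epsilon})$ slots still suffice for scheduling and ranking. The scheme uses half-duplex devices and no *base station* (BS). The lower bounds hold for all interactive protocols, even with full-duplex devices and a massive antenna array at the BS.

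## I. Introduction

In an M2M network, a small and unpredictable subset of the devices has data at any given time. The packets are short, so the access delay can be dominated by the time needed to decide who transmits in which resource block.

Chang, Jung, Zhou and Stańczak [1] proposed to move this decision into the devices. In their scheme the $N$ devices form clusters of size $d$. An active device overhears the superimposed signatures of the others, finds its ranking among the active members of its cluster, and takes the corresponding block. For $K_B$ active clusters with at most $K_I$ active devices each, and with channel knowledge at the devices, they give an acquisition time of $\mathcal O(\max\{K_B\log N,K_BK_I\log d\})$.

This time is at least linear in $K=K_BK_I$, and near-linear growth may seem unavoidable. A single antenna receives $\mathcal O(\log K)$ bits per slot, and even announcing a collision-free schedule takes $\Omega(K)$ bits [5]. However, in the architecture of [1] every device hears a *different* linear combination of the transmitted signals. We ask how much time this diversity can save.

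### A. Main Contribution

We consider three tasks of increasing difficulty.

- **Scheduling:** the $K$ active devices output distinct labels in $\{1,\dots,K\}$.
- **Ranking:** each active device outputs the rank of its identity among the active identities. With consecutively numbered clusters, this is the allocation sought in [1].
- **Detection:** each active device outputs its rank and the set of active members of its cluster.

The fading is unknown and stays constant for $\tau$ slots. A set of $J\ge0$ devices, called *helpers*, stays awake even when idle. The optimal acquisition time $T^*$ counts all slots, including pilots and feedback. Section IV gives the full model. Throughout, $0<\epsilon\le1/4$ and $C\ge2$ are fixed, $K^{1+\epsilon}\le N\le K^C$, and $8\le\tau\le\infty$.

**Theorem 1.** *Let $W=K/\log K$ for scheduling and $W=K\log\log K/\log K$ for ranking. Put $n=\max\{J,K\}$. Then*

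$$T^*=\Omega\Big(\sqrt W+\frac W\tau\Big),\qquad T^*=\mathcal O\Big(\sqrt W+\frac W\tau+W\Big(\frac{K^\epsilon}{n}\Big)^{1/3}\Big).\tag{1}$$

*In particular, $T^*=\Theta(\sqrt W+W/\tau)$ if $J\ge K^{3/2+\epsilon}$ or if $\tau\le K^{(1-\epsilon)/3}$. If $J=0$ and $\tau\ge K^{1/3}$, then $T^*=\mathcal O(K^{(2+\epsilon)/3})$.*

**Theorem 2.** *Suppose that $K=K_BK_I$ devices are active, at most $K_I$ in each cluster. If $K_I\ge2$, $d\ge K_IK^\epsilon$ and $J\ge K^{3/2+\epsilon}$, then detection has optimal acquisition time*

$$T^*=\Theta\Big(\sqrt{K_BK_I}+\frac{K_BK_I}{\tau}+K_I\Big).\tag{2}$$

Near-linear time is therefore necessary when the channel changes quickly. Under slow fading, $T$ slots can serve about $T^2$ devices. Where the bounds match, neither full-duplex operation nor an antenna array at the BS can improve the order.

### B. Organization of the Paper

Section II reviews earlier work, and Section III outlines the scheme. Section IV defines the model, and Section V specifies the algorithms. The theorems are proved in Section VI. Section VII discusses limitations and the remaining gap.

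### C. Notational Remarks

We write $[k]=\{1,\dots,k\}$. A bar denotes complex conjugation, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|f\|_{L^t}=(\mathbb E|f|^t)^{1/t}$. The logarithm $\log$ has base 2. We take $K$ large, and implied constants depend only on $\epsilon$, $C$ and the noise variance. Put

$$\delta=\epsilon/3,\qquad\lambda=\lceil(C+4)\ln K\rceil .$$

A statement holds *with high probability* (w.h.p.) if each of its instances fails with probability $\mathcal O(e^{-\lambda})$. One run of the scheme involves $\mathcal O(K^{C+2})$ instances, so its total error probability is at most $1/K$.

## II. Background

### A. Compressed Sensing

A pattern with block sparsity $K_B$ and in-block sparsity $K_I$ is hierarchically sparse. Recovery guarantees for such signals are given in [2], and identification costs on the Gaussian many-access channel in [3]. In our parameter range, both are at least linear in $K$.

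A quadratic law is known for centralized detection. Fengler, Haghighatshoar, Jung and Caire [4] identify $K\asymp T^2/\log^2(N/K)$ devices in $T$ slots, using a BS that jointly processes many more than $K$ antennas. In our scheme no node sees more than one antenna, and the result must reach the devices within the same $T$ slots.

### B. Distributed Resource Allocation

Kang and Yu [5] showed that a common message scheduling $K$ devices in $K$ blocks needs about $K\log e$ bits. Conflict resolution and naming have been studied on shared channels with multiplicity feedback [6], addition [7] and beeps [8]. In the single-hop versions of these models, all listeners hear the same output. Zhang, Combes and Yang [9] allow private outputs and study error exponents for a fixed number of users. Their converse, like ours, uses mixtures of product distributions.

### C. Related Works

Our relay rule is the distributed matched filter of Dana and Hassibi [10]. Morgenshtern and Bölcskei [11] showed that order $m^2$ relays with channel knowledge separate $m$ source–destination pairs in this way. Training one pair for each active device would take $K$ pilot slots, and assigning those slots is itself the scheduling problem. We instead let a whole group share one pilot, an idea used in massive MIMO for multicast [12] and random access [13].

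The converse builds on the unitary invariance of noncoherent MIMO channels [14], [15]. We turn it into a bound on the approximate nonnegative rank of any interactive protocol. For ranking, we combine this bound with the known discrepancy of the greater-than function [19], [20] and the product property of discrepancy [21]. The required case is proved below.

The digital procedures use standard tools: power-sum codes, random splitters, framed ALOHA and Patricia trees [16]. We also use two published results.

- **Hypercontractivity** [22, Ch. 5]. A polynomial $f$ of degree at most $k$ in jointly Gaussian variables satisfies $\|f\|_{L^t}\le(t-1)^{k/2}\|f\|_{L^2}$ for $t\ge2$. By Markov's inequality with $t=\lambda$, it follows that $|f|\le e\lambda^{k/2}\|f\|_{L^2}$ w.h.p.
- **First difference** [17], [18]. Two parties with shared randomness and distinct $\ell$-bit strings can find the first position where the strings differ. Error probability $\eta$ requires only $\mathcal O(\log(\ell/\eta))$ exchanged bits.

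## III. Proposed Scheme Description

The scheme turns the fading network into many parallel *adder channels*, on each of which a group of devices learns the sum of its members' inputs. It has four phases.

- **Phase 1: Grouping.** Using one network-wide adder channel, the active devices cut the identity range into $q$ intervals with $\mathcal O(K/q)$ active devices each. The active devices of an interval form a group.
- **Phase 2: Signal Acquisition.** Each group is paired with a small random *committee*. Each group and each committee sends one common pilot. Other awake devices listen and compute relay weights.
- **Phase 3: Decoding in the Groups.** The relays carry sums from each group to its committee and back, for $m$ groups at once. Each group solves the task internally.
- **Phase 4: Resource Access.** Each group announces its size. A device adds the sizes of the preceding groups to its local label.

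Phases 2 and 3 are repeated in frames. A frame lasts $\mathcal O(m)$ slots and delivers $m^2$ sums of $\Theta(\log K)$ bits each. For groups of size about $m$, it needs about $m^3$ relays. The committees matter because the interference grows with the product of the sizes of the two sets being connected.

## IV. System Model

### A. Transmitter Side

The devices have identities in $[N]$. The clusters are $L=N/d$ consecutive intervals of length $d$, and $K_B\le L$. The active set $\mathcal S\subseteq[N]$ has $K$ elements. The helpers form a fixed set $\mathcal J\subseteq[N]$ of size $J$. Devices outside $\mathcal S\cup\mathcal J$ neither transmit nor listen.

A device knows the system parameters, its identity and whether it is active. In slot $t$, device $j$ sends $x_j(t)\in\mathbb C$ with $|x_j(t)|\le1$. This symbol may be any measurable function of the device's initial knowledge, its past observations, and private and shared randomness.

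### B. Receiver Side

Device $i$ observes

$$y_i(t)=\sum_{j\ne i}h_{ij}(t)x_j(t)+z_i(t).\tag{3}$$

The noise samples are independent $\mathcal{CN}(0,\sigma^2)$, with $\sigma^2>0$ fixed. The gains $h_{ij}=h_{ji}\sim\mathcal{CN}(0,1)$ are independent for distinct unordered pairs. They are constant on consecutive blocks of $\tau$ slots and independent between blocks. No node knows them in advance.

The upper bounds use half-duplex devices and no BS. The lower bounds allow full-duplex operation, $J=N$, and a BS that jointly processes up to $N$ additional antennas obeying (3). The theorems therefore hold for all these variants.

### C. Problem Formulation

The acquisition time $T^*$ of a task is the least length of a protocol that succeeds with probability at least $3/4$ for every admissible $\mathcal S$. Success requires all outputs to be correct. For scheduling and ranking, all $K$-subsets are admissible. For detection, each cluster contains at most $K_I$ active devices. There are two challenges.

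- *Challenge 1:* How can unidentified devices obtain parallel channels with far fewer pilots than devices?
- *Challenge 2:* How much coordination can an arbitrary protocol create in $T$ slots?

## V. Algorithm Design

An *adder channel* is shared by a set of devices, its members. In one use, each member submits an integer in $[0,K^{\mathcal O(1)}]$, at most $\lambda^3$ of these integers are nonzero, and all members learn their sum. Inputs may depend on earlier sums.

### A. Shared Pilots and Relay Transfer

Let $U_1,V_1,\dots,U_m,V_m$ be disjoint sets of devices, and let $r$ further devices act as relays. Each set $U$ has one pilot slot, in which all its members send 1. Relay $j$ observes $p_j(U)=\sum_{i\in U}h_{ji}+\text{noise}$ and computes

$$w_j=\sum_{a=1}^m\overline{p_j(U_a)\,p_j(V_a)}.\tag{4}$$

A *transfer* from the sets $U_a$ to the sets $V_a$ takes two more slots of the same coherence block. First, each $k\in\bigcup_aU_a$ sends a symbol $s_k\in[0,1]$, and relay $j$ observes $u_j$. Then relay $j$ sends $\beta w_ju_j$, or stays silent if this number has modulus above one. Here $\beta=\lambda^{-2}\Gamma^{-1/2}$ for a design parameter $\Gamma$. Since (4) is symmetric, the same weights serve transfers in the opposite direction.

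### B. Frame Structure

Let the *pool* be $\mathcal J$ if $J\ge K$, and $\mathcal S$ otherwise. It has exactly $n$ members. Consider disjoint groups $U_1,\dots,U_m$ of at most $g$ active devices each. Put $b=\lceil K^{\delta/4}\rceil$ and $\Gamma=52m^2g\lambda^4$. After each transfer, a receiver $i$ rounds the real part of $y_i/(\beta n)$ to the nearest multiple of $1/(b\lambda^3)$.

**Algorithm 1: One frame.**

1. Each pool member outside the groups independently chooses one role. It joins each committee $V_a$ with probability $4\lambda/n$, and is a relay with the remaining probability.
2. The groups and committees send their pilots.
3. All committee members transfer the symbol 1. Group $U_a$ obtains $|V_a|$.
4. The following is repeated $m$ times. Each group member $k$ holds a digit $v_k\in\{0,\dots,b-1\}$ and transfers $v_k/b$. The members of $V_a$ obtain $v=\sum_{k\in U_a}v_k$, and each transfers $v/(b\lambda^3)$ back. Group $U_a$ obtains $|V_a|v$, and hence $v$.

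A frame takes $6m+2$ slots.

### C. Decoding on an Adder Channel

Below, $k\le5K$ is a known bound on the number of participants. Each procedure is allotted the number of uses given in Section VI-B, and is padded or stopped accordingly.

**List$(k)$.** Each participant chooses one of $\lceil8k/\lambda\rceil$ bins uniformly. Fix a prime $p\in(N,2N]$. For each bin and each $j=0,\dots,\lambda$, every device $i$ in the bin submits $i^j\bmod p$. All members recover the participants' identities from these power sums.

**Split$(k,g)$.**

1. Each member is *marked* with probability $\lambda/g$. Each marked member becomes a *pivot* with probability $1/\lambda$.
2. List the pivots, cut $[N]$ after each pivot, and count the marked members of each interval.
3. While some interval has $t>\lambda$ marked members, make an attempt on the first such interval. Each of its marked members volunteers with probability $1/t$. Two uses reveal the number of volunteers and the sum of their identities. If there is exactly one volunteer, a third use reveals its rank among the $t$ marked members. Cut after it if this rank lies in $[t/4,3t/4]$.
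4. Merge adjacent intervals, from left to right, whenever their union has at most $\lambda$ marked members.

**Schedule$(k)$.** Fix weights $a_1,\dots,a_\lambda\in[16^\lambda]$ such that $v\mapsto\sum_ja_jv_j$ is injective on nonnegative integer vectors with sum at most $\lambda$. Start with $t=k$, and repeat the following while $t>k/\lambda$.

1. Each unlabelled member chooses uniformly one of $\lceil8t/\lambda\rceil$ bins and one of $\lambda$ cells in that bin.
2. In one use per bin, each occupant of cell $j$ submits $a_j$. This reveals all cell occupancies.
3. Members that are alone in their cells take the next free labels, in cell order. Halve $t$.

Finally, list the remaining members and label them in order.

**Rank$(k)$.** Run Split$(k,\lambda)$ and call the resulting sets of members *buckets*. View identities as bit strings of length $\lceil\log(N+1)\rceil$, most significant bit first. Each bucket performs the following steps with independent randomness.

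1. Each member draws a uniform tag modulo a prime in $(\lambda^3,2\lambda^3]$. Power sums of orders $0,\dots,4\lambda$ reveal the multiset of tags. The bucket *fails* if two tags agree.
2. The members are inserted, in tag order, into a public Patricia tree. Its leaves carry tags, and its inner nodes carry bit positions. A newcomer descends according to its own bits and announces the leaf reached. With the owner of that leaf it runs the first-difference protocol, with error $\lambda^{-2}$. It announces the resulting position $l$ and its own bit there. If $l$ already occurs on its path, the bucket fails. Otherwise a node with position $l$ is inserted above the highest node of the path whose position exceeds $l$, where leaves count as $\infty$. The newcomer becomes the left child if its bit is 0, and the right child otherwise.
3. For consecutive leaves with owners $i,i'$, let $l$ be the position at their lowest common ancestor. Write $\mathrm{pre}_l(i)$ for the integer formed by the first $l$ bits of $i$. The bucket tests all equations
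$$\mathrm{pre}_l(i')-\mathrm{pre}_l(i)=1\tag{5}$$
at once, by a shared uniformly random linear combination modulo a prime in $(e^\lambda,2e^\lambda]$. Each member submits its own part of the combination, so the test takes one use. The bucket fails if the test fails.

Failed buckets are listed. The other buckets use the order of their leaves. Each member then adds the sizes of the preceding buckets to its rank in the bucket.

Steps 1 and 2 are padded to a fixed length and run in lockstep across buckets. A step whose sums are below $2^w$ is performed for $\lfloor\lambda/w\rfloor$ buckets in one use, with the $j$th bucket multiplying its inputs by $2^{(j-1)w}$.

## VI. Theoretical Performance Analysis

Subsections A and B address Challenge 1, and Subsections C and D address Challenge 2. Subsection E combines the results.

### A. Parallel Adder Channels

**Lemma 1.** *Consider a transfer whose sets and symbols are fixed independently of the gains and the noise. Suppose that $r\ge\lambda$ and*
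$$\Gamma\ge(1+\|s\|^2)\sum_{a=1}^m(1+|U_a|)(1+|V_a|).$$
*Then w.h.p. every $i\in V_a$ observes $y_i$ with*
$$\Big|\frac{y_i}{\beta r}-\sum_{k\in U_a}s_k\Big|=\mathcal O\big(\lambda^2\sqrt{\Gamma/r}\big).\tag{6}$$

*Proof.* The $2m$ pilot observations of a relay are independent circular Gaussians. Hence
$$\|w_j\|_{L^2}^2=\sum_a(|U_a|+\sigma^2)(|V_a|+\sigma^2),\qquad\|u_j\|_{L^2}^2=\|s\|^2+\sigma^2 .$$
By Hölder's inequality and hypercontractivity, both $w_ju_j$ and $\zeta_j=h_{ij}w_ju_j$ have $L^2$ norm $\mathcal O(\sqrt\Gamma)$. The polynomial $w_ju_j$ has degree three, so $|\beta w_ju_j|=\mathcal O(\lambda^{-1/2})$ w.h.p. Thus no relay is silenced, and $y_i=\beta\sum_j\zeta_j+z_i$.

For $c\in[m]$, the fourth-moment formula for circular Gaussians gives
$$\mathbb E\big[h_{ij}u_j\overline{p_j(U_c)p_j(V_c)}\big]=\mathbb E\big[h_{ij}\overline{p_j(V_c)}\big]\,\mathbb E\big[u_j\overline{p_j(U_c)}\big]+\mathbb E\big[h_{ij}\overline{p_j(U_c)}\big]\,\mathbb E\big[u_j\overline{p_j(V_c)}\big].$$
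The second product vanishes. By reciprocity, the first equals $\sum_{k\in U_a}s_k$ if $c=a$ and zero otherwise. Therefore $\mathbb E\zeta_j=\sum_{k\in U_a}s_k$.

The variable $\zeta_j$ involves only the noise at relay $j$ and the gains between $j$ and non-relays. The $\zeta_j$ are therefore independent. So $\sum_j(\zeta_j-\mathbb E\zeta_j)$ is a polynomial of degree four with $L^2$ norm $\mathcal O(\sqrt{r\Gamma})$, and it is $\mathcal O(\lambda^2\sqrt{r\Gamma})$ w.h.p. Finally, $|z_i|/\beta=\mathcal O(\lambda^{5/2}\sqrt\Gamma)$ w.h.p., which is of no larger order because $r\ge\lambda$. ∎

**Lemma 2.** *Consider $q$ disjoint groups of at most $g$ active devices, where each device knows the index of its group. Let $m\ge1$ be an integer with*
$$m\le\tau/8,\qquad K^\delta m^2g\le n.\tag{7}$$
*Then w.h.p. every group can make $\nu$ uses of its own adder channel within a total of $\mathcal O((q/m+1)(\nu+m))$ slots.*

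*Proof.* An input has $\mathcal O(1)$ digits in base $b$, and the digit sums determine the sum. Serve the groups in $\lceil q/m\rceil$ batches, each with $\mathcal O(\nu/m+1)$ frames. A frame fits in a coherence block, and avoiding block boundaries at most doubles the time. This gives the stated length.

For correctness, consider the *ideal execution*, in which every transfer returns the exact sum. Its sets and symbols depend only on $\mathcal S$ and the protocol's randomness, and we condition on these.

At least $n/2$ pool members lie outside the groups of a frame. By Chernoff's bound, $1\le|V_a|\le12\lambda$ w.h.p. Every ideal transfer then has $\|s\|^2\le m\lambda^3$, so $\Gamma=52m^2g\lambda^4$ satisfies the condition of Lemma 1. Moreover,
$$0\le n-r\le m(g+12\lambda)=\mathcal O(\lambda nK^{-\delta}).$$
By (7), the error in (6) is $\mathcal O(\lambda^4K^{-\delta/2})$. Each transferred sum is at most $\lambda^3$, so dividing by $\beta n$ instead of $\beta r$ adds an error of $\mathcal O(\lambda^4K^{-\delta})$. Both errors are $o(1/(b\lambda^3))$, and every true sum is a multiple of $1/(b\lambda^3)$.

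By a union bound, rounding is exact in all transfers when they are fed the ideal symbols. By induction over the slots, the actual execution then coincides with the ideal one. ∎

**Corollary 1.** *One use of an adder channel shared by all active devices can be performed w.h.p. in $\mathcal O(\kappa)$ slots, where $\kappa=\lceil4K^{1+\delta}/n\rceil$.*

*Proof.* Each active device joins one of $\kappa$ parts at random. For each part in turn, form one group from that part and all devices with nonzero input. W.h.p. this group has at most $2K/\kappa+\lambda^3\le nK^{-\delta}$ members. Apply Lemma 2 with $q=m=\nu=1$. ∎

### B. Decoding in the Groups

**Lemma 3.** *W.h.p., List$(k)$ reveals all participants in $\mathcal O(k+\lambda)$ uses. For $\lambda\le g\le k$, w.h.p. Split$(k,g)$ takes $\mathcal O(k/g+\lambda)$ uses and produces $\mathcal O(k/g)$ intervals with at most $4g$ members each.*

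*Proof.* In List, a bin has mean occupancy at most $\lambda/8$. Its occupancy exceeds $\lambda$ with probability at most $(e/8)^\lambda\le e^{-\lambda}$. Since $p>\lambda$, Newton's identities convert the power sums into the polynomial over $\mathbb F_p$ whose roots are the identities in the bin.

In Split, the following hold w.h.p. by Chernoff's bound and the inequality $(1-1/\lambda)^{\lambda^2}\le e^{-\lambda}$:

- There are at most $8\lambda k/g$ marked members and at most $8(k/g+\lambda)$ pivots.
- Any $\lambda^2$ consecutive marked members include a pivot.
- Any $4g$ consecutive members include more than $\lambda$ marked members.

So Step 2 takes $\mathcal O(k/g+\lambda)$ uses, and no use has more than $\lambda^2$ nonzero inputs.

An attempt in Step 3 has exactly one volunteer with probability at least $1/e$, and that volunteer is uniform. It thus produces a cut with probability at least $1/(3e)$, whatever happened earlier. Each piece created has at least $\lambda/4$ marked members, so at most $32k/g$ cuts occur. Hence $\mathcal O(k/g+\lambda)$ attempts suffice w.h.p.

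After Step 4, any two adjacent intervals together have more than $\lambda$ marked members, so there are $\mathcal O(k/g)$ intervals. Each has at most $\lambda$ marked members, and therefore at most $4g$ members. ∎

**Lemma 4.** *Let $k\ge K^\delta$. W.h.p., Schedule$(k)$ gives the members distinct consecutive labels starting at 1, in $\mathcal O(k/\log K)$ uses.*

*Proof.* There are $\binom{2\lambda}{\lambda}\le4^\lambda$ possible occupancy vectors of a bin with at most $\lambda$ occupants. Uniformly random weights give two distinct vectors the same sum with probability at most $16^{-\lambda}$. A union bound over pairs shows that suitable weights exist. Also $16^\lambda=K^{\mathcal O(1)}$, so they are valid inputs.

Suppose that at most $t$ members are unlabelled. As in List, every bin has at most $\lambda$ occupants w.h.p. Each member shares its cell with probability at most $1/8$. Changing one choice changes the number of members that share a cell by at most two. By McDiarmid's inequality, more than $t/2$ members remain with probability $e^{-\Omega(t)}$, which is below $e^{-\lambda}$ since $t>k/\lambda$.

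The costs of the rounds form a geometric series with sum $\mathcal O(k/\lambda)$. The final list takes $\mathcal O(k/\lambda+\lambda)$ uses. ∎

**Lemma 5.** *Let $k\ge K^\delta$. W.h.p., Rank$(k)$ gives each member its rank in $\mathcal O(k\log\log K/\log K)$ uses.*

*Proof.* By Lemma 3, $\mathcal O(k/\lambda)$ uses produce $B=\mathcal O(k/\lambda)$ buckets of size at most $4\lambda$. Condition on this partition.

Suppose that a bucket has distinct tags and that all its first differences are found correctly. We claim that its tree has the following property. All identities below a node with position $l$ agree before bit $l$, and bit $l$ is 0 in the left subtree and 1 in the right subtree.

Indeed, a newcomer agrees with the owner of the leaf it reaches at every position on its path. Their first difference $l$ is therefore not on the path. All identities below the insertion point agree with that owner through bit $l$, while the newcomer agrees with the owner before bit $l$. Insertion thus preserves the property.

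The property implies (5), so such a bucket does not fail. Tags collide with probability $\mathcal O(1/\lambda)$, and some first difference is wrong with probability at most $4/\lambda$. Hence buckets fail independently, each with probability $\mathcal O(1/\lambda)$. W.h.p. only $\mathcal O(k/\lambda^2+\lambda)$ fail, and listing them takes $\mathcal O(k/\lambda+\lambda^2)$ uses.

Conversely, (5) implies $i<i'$, so a wrong leaf order violates some equation. The violation remains nonzero modulo the test prime, which exceeds $4N$. The test misses it with probability at most $e^{-\lambda}$. Thus all accepted orders are correct w.h.p. The bucket sizes are known from the power sums of order zero.

Step 1 consists of $\mathcal O(\lambda)$ sums of $\mathcal O(\log\lambda)$ bits. Step 2 consists of $\mathcal O(\lambda\log\lambda)$ single bits, each sent by one member. A packed step of width $w$ takes $\mathcal O(Bw/\lambda+1)$ uses, with at most $4\lambda^2$ nonzero inputs per use. These steps take $\mathcal O((B+\lambda)\log\lambda)$ uses in total, and the tests take $B$ uses. ∎

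In List, Schedule and Rank, all members also learn the number of participants.

### C. Coordination Across a Cut

All our lower bounds are $\mathcal O(K)$, so we may assume that the protocol has length $T\le K$. Partition the nodes into sides $A$ and $B$, with the BS in $B$, and fix the shared randomness. Let $\mathcal S_A,\mathcal S_B$ be the active sets of the two sides. Let $o_A,o_B$ be the lists of their outputs, and let $P(o_A,o_B\mid\mathcal S_A,\mathcal S_B)$ be the output distribution.

**Lemma 6.** *There are nonnegative functions $\phi_c,\psi_c$, $c\in[R]$, with*
$$\log R=\mathcal O\big(T\min\{T,\tau,|A|\}\log K\big),\tag{8}$$
*such that*
$$\tilde P(o_A,o_B\mid\mathcal S_A,\mathcal S_B)=\sum_{c=1}^R\phi_c(\mathcal S_A,o_A)\,\psi_c(\mathcal S_B,o_B)\tag{9}$$
*satisfies $\tilde P\le P$ and has total mass at least $0.99$ for every $(\mathcal S_A,\mathcal S_B)$.*

*Proof.* Let $\xi_A$ comprise the private randomness of $A$ and the gains within $A$. Let $X_A$ be the matrix of its transmitted symbols, with one column per slot. Let $Y_A$ be the matrix of its received symbols after subtracting the contributions from within $A$. Given $(\mathcal S_A,\xi_A)$, the matrix $Y_A$ determines $o_A$, and each column of $X_A$ is determined by the earlier columns of $Y_A$. Define $\xi_B,X_B,Y_B$ likewise.

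*The joint density.* Condition on $\mathcal S_A,\mathcal S_B,\xi_A,\xi_B$. Given also the gains across the cut, the chain rule expresses the density of $(Y_A,Y_B)$ as a product of noise densities. Averaging over those gains leaves one factor for each coherence block. With all matrices restricted to that block, the factor is
$$F(M_A,M_B)=\gamma\,\mathbb E_G\exp\Big(-\frac{\|Y_A-GX_B\|^2+\|Y_B-G^{\mathsf T}X_A\|^2}{\sigma^2}\Big).\tag{10}$$
Here $M_A=[\overline{X_A},Y_A]$ and $M_B=[\overline{X_B},Y_B]$, the matrix $G$ has independent $\mathcal{CN}(0,1)$ entries, and $\gamma$ is the noise normalization. Adaptivity enters only through the values at which $X_A$ and $X_B$ are evaluated. We regard $F$ as a function of arbitrary matrices and use two of its properties.

First, $F(UM_A,M_B)=F(M_A,M_B)$ for every unitary $U$. This follows by substituting $UG$ for $G$, since $(UG)^{\mathsf T}\overline UX_A=G^{\mathsf T}X_A$.

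Second, let $y$ stack the entries of $Y_A$ and $Y_B$. Let $\Lambda$ be the matrix of the linear map $G\mapsto(GX_B,G^{\mathsf T}X_A)$, and put $\Sigma=\sigma^2I+\Lambda\Lambda^*$. Then
$$-\ln F=y^*\Sigma^{-1}y+\ln\det(\pi\Sigma).$$
Its differential is $2\,\mathrm{Re}(y^*\Sigma^{-1}\mathrm dy)-y^*\Sigma^{-1}(\mathrm d\Sigma)\Sigma^{-1}y+\mathrm{tr}(\Sigma^{-1}\mathrm d\Sigma)$. Since $\Sigma\succeq\sigma^2I$ and all dimensions are $K^{\mathcal O(1)}$, the function $\ln F$ is $K^{\mathcal O(1)}$-Lipschitz on any centered ball of radius $K^{\mathcal O(1)}$.

*Quantization.* Every entry of $Y_A$ and $Y_B$ has expected modulus $\mathcal O(N)$. By Markov's inequality, $\|Y_A\|,\|Y_B\|\le\rho:=K^{2C+2}$ with probability at least $0.999$.

For a block of length $t\le\min\{T,\tau\}$, the matrix $M_A$ has $2t$ columns. By unitary invariance, we may replace it in (10) by the triangular factor of a measurably chosen QR decomposition. This factor is supported on its first $\min\{|A|,2t\}$ rows. Over all blocks, these factors have at most $4T\min\{T,\tau,|A|\}$ relevant entries, each of modulus at most $2\rho$.

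Round these entries to a grid of spacing $K^{-c_0}$. For a large enough constant $c_0$, this changes the logarithm of the joint density by at most $\eta=0.001$ whenever $\|Y_A\|,\|Y_B\|\le\rho$. Call the list of rounded factors the *cell*. It is a function of $(\mathcal S_A,\xi_A,Y_A)$, and the number $R$ of cells satisfies (8).

For a cell $c$, let $F_c$ be the product of the factors (10) with the rounded matrices in place of $M_A$. It depends only on $c$ and $(\mathcal S_B,\xi_B,Y_B)$. Define
$$\phi_c=\mathbb E_{\xi_A}\int\mathbf 1\{\|Y_A\|\le\rho,\ \text{the cell is }c,\ A\text{ outputs }o_A\}\,\mathrm dY_A,$$
$$\psi_c=e^{-\eta}\,\mathbb E_{\xi_B}\int\mathbf 1\{\|Y_B\|\le\rho,\ B\text{ outputs }o_B\}\,F_c\,\mathrm dY_B .$$
On the truncated region, $e^{-\eta}F_c$ lies between $e^{-2\eta}$ times the true density and the true density. As $\xi_A$ and $\xi_B$ are independent, we obtain $\tilde P\le P$. The mass of $\tilde P$ is at least $0.999e^{-2\eta}>0.99$. ∎

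**Corollary 2.** *Let $\mathcal S_A$ and $\mathcal S_B$ be independent. Let $Q$ be the product of the marginal laws of $(\mathcal S_A,o_A)$ and $(\mathcal S_B,o_B)$. Then every event $E$ determined by these variables satisfies*
$$\mathbb P(E)\le0.01+R\sqrt{Q(E)}.\tag{11}$$

*Proof.* Multiply (9) by the input probabilities. The joint law then dominates $\sum_c\omega_cQ_c$, where the $Q_c$ are product distributions and $\sum_c\omega_c\ge0.99$. Each marginal of $\omega_cQ_c$ is dominated by the corresponding true marginal, so $\omega_c^2Q_c\le Q$. Hence $\omega_cQ_c(E)\le\omega_c\sqrt{Q_c(E)}\le\sqrt{Q(E)}$. Sum over $c$. ∎

### D. Lower Bounds for the Three Tasks

In this subsection, $R$ denotes a bound in Lemma 6 that is valid for all values of the shared randomness and all cuts under consideration.

**Lemma 7.** *Every scheduling protocol satisfies $T\min\{T,\tau\}=\Omega(K/\log K)$.*

*Proof.* Let $\mathcal S$ be a uniform $K$-subset. Independently, assign each device to $A$ or $B$ by a fair coin. Let $E$ be the event that every label in $[K]$ is output exactly once.

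Fix the cut and the shared randomness, and put $\pi_k=\mathbb P(|\mathcal S_A|=k)$. Given $|\mathcal S_A|=k$, the sets $\mathcal S_A$ and $\mathcal S_B$ are independent. Let $Q^{(k)}$ be the corresponding product law in Corollary 2.

Consider two executions that are independent given the shared randomness, with uniform active sets $\mathcal S$ and $\mathcal S'$. Form a hybrid from side $A$ of the first and side $B$ of the second. Let $\theta$ be the probability that the hybrid satisfies $E$. Then $\sum_k\pi_k^2Q^{(k)}(E)\le\theta$. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb P(E)\le0.01+R\sqrt{(K+1)\theta}.\tag{12}$$

We now average $\theta$ over the cut and the shared randomness. The executions do not depend on the cut. Fix both executions and the sides of the devices in $\mathcal S\cap\mathcal S'$. Each device in $\mathcal S\triangle\mathcal S'$ carries one label and enters the hybrid independently with probability $1/2$.

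Suppose that a label is carried by $f\ge1$ of these devices. Then $E$ prescribes how many of them enter, and this number is at most one. The requirement is met with probability at most $f2^{-f}\le(3/4)^f$. Different labels involve disjoint sets of coins, so $E$ has conditional probability at most $(3/4)^{|\mathcal S\triangle\mathcal S'|}$.

Also, $\mathbb P(|\mathcal S\cap\mathcal S'|\ge K/2)\le2^K(K/N)^{K/2}\le2^{-K}$. Therefore $\mathbb E\theta\le2(3/4)^K$. Averaging (12) and using Jensen's inequality gives
$$0.74\le R\sqrt{2(K+1)(3/4)^K}.$$
Thus $\log R=\Omega(K)$, and (8) gives the claim. ∎

**Lemma 8.** *Every ranking protocol satisfies $T\min\{T,\tau\}=\Omega(K\log\log K/\log K)$.*

*Proof.* Put $k=\lfloor K/2\rfloor$ and $D=\lfloor(N-1)/K\rfloor$. Let $A$ consist of the even identities. For $u,v\in[D]^k$, activate the devices
$$2D(t-1)+2u_t\quad\text{and}\quad2D(t-1)+2v_t-1,\qquad t\in[k].$$
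If $K$ is odd, also activate device $N$. The even device of pair $t$ has rank $2t$ if $u_t\ge v_t$, and rank $2t-1$ otherwise.

Define the $D\times D$ matrix $\Xi_{ij}=(i-j+\frac12)^{-1}$. For every integer $l$,
$$\frac1{l+1/2}=\frac1{2\pi}\int_0^{2\pi}\big(-\mathrm i\pi e^{\mathrm i\alpha/2}\big)e^{\mathrm il\alpha}\,\mathrm d\alpha .$$
So $\Xi$ is a Toeplitz matrix whose symbol has modulus $\pi$, and its operator norm is at most $\pi$. On the other hand,
$$Z:=\sum_{i,j}|\Xi_{ij}|\ge\sum_{i=1}^D\ln i\ge D(\ln D-1).$$

Draw $(u,v)$ with probability $Z^{-k}|(\Xi^{\otimes k})_{uv}|$. Fix the shared randomness so that the success probability under this distribution is at least $3/4$. Let $\chi(o_A)$ be $-1$ raised to the sum of the outputs of the $k$ even devices in the pairs. On success, $\chi(o_A)$ is the sign of $(\Xi^{\otimes k})_{uv}$. The correlation between the two is thus at least $1/2$ under $P$, and at least $0.49$ under $\tilde P$.

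Put $f_c(u)=\sum_{o_A}\chi(o_A)\phi_c(u,o_A)$ and $g_c(v)=\sum_{o_B}\psi_c(v,o_B)$. Since $\tilde P\le P$, we have $|f_c(u)g_c(v)|\le1$ for all $u,v$. Hence $\|f_c\|\,\|g_c\|\le D^k$, and
$$0.49\le Z^{-k}\sum_cf_c^{\mathsf T}\,\Xi^{\otimes k}g_c\le R\Big(\frac{\pi}{\ln D-1}\Big)^k.$$
As $D\ge K^\epsilon/2$, this gives $\log R=\Omega(K\log\log K)$. Apply (8). ∎

**Lemma 9.** *Under the assumptions of Theorem 2, every detection protocol satisfies $T\min\{T,\tau\}=\Omega(K)$ and $T=\Omega(K_I)$.*

*Proof.* Suppose that $\mathcal S_A$ is fixed, that $\mathcal S_B$ is uniform on $H$ values, and that correct outputs on side $A$ determine $\mathcal S_B$. Success then has probability at most $1/H$ under $Q$. By (11), $R\ge0.74\sqrt H$.

First, let $A$ contain the first $\lfloor d/2\rfloor$ identities of each of $K_B$ clusters. In each of these clusters, activate $\lfloor K_I/2\rfloor\ge1$ fixed devices in $A$ and $\lceil K_I/2\rceil$ uniformly chosen devices in $B$. Then $H\ge(K^\epsilon/2)^{K/2}$, and (8) gives the first claim.

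Next, let $A$ be a single active device. Choose the other $K_I-1$ active members of its cluster uniformly, and fix the activity elsewhere. Then $H=\binom{d-1}{K_I-1}\ge K^{\epsilon(K_I-1)}$. Now (8) gives $\log R=\mathcal O(T\log K)$, which proves the second claim. ∎

### E. Proof of Theorems 1 and 2

An inequality $T\min\{T,\tau\}=\Omega(W)$ implies $T=\Omega(\sqrt W+W/\tau)$. Hence Lemmas 7–9 give all the lower bounds.

*Upper bound in Theorem 1.* Choose
$$m=\big\lfloor\min\{\sqrt W,\ \tau/8,\ n^{1/3}K^{-\delta}\}\big\rfloor,\qquad\nu=\min\{mK^\delta,\ W/m\},\qquad g=\lceil\nu K/W\rceil .$$
Then $m\ge1$, $\nu\ge\max\{m,K^\delta\}$, $K^\delta\le g\le K$, and $W/\nu\ge\sqrt{W/K^\delta}\ge\lambda$. It suffices to show that the scheme takes $\mathcal O(W/m)$ slots.

Phase 1 runs Split$(K,g)$ on the channel of Corollary 1. It produces $q=\mathcal O(W/\nu)$ groups of size at most $4g$. We add empty groups so that $q$ is fixed in advance. In Phase 4, the member with local label 1 in each nonempty group announces the group size, using one channel use per group. These two phases take $\mathcal O(\kappa W/\nu)$ slots. There are two cases.

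- If $\nu=mK^\delta$, this is $\mathcal O(W/m)$, because $\kappa=\mathcal O(K^\delta)$.
- Otherwise $m^2>W/K^\delta$, so $n\ge K^{3\delta}m^3\ge W^{3/2}$ and $\kappa=1$. The cost is $\mathcal O(m)$, which is again $\mathcal O(W/m)$.

In Phases 2 and 3, each group runs Schedule$(4g)$ or Rank$(4g)$. By Lemmas 4 and 5, this takes $\mathcal O(gW/K)=\mathcal O(\nu)$ uses. Condition (7) holds because
$$K^\delta m^2\cdot4g\le8m^3K^{2\delta}\log K\le n .$$
By Lemma 2, the number of slots is $\mathcal O((q/m+1)\nu)=\mathcal O(W/m)$. The groups are ordered intervals of identities, so adding the preceding group sizes turns local labels into a schedule and local ranks into global ranks. This proves (1), and the special cases follow by substitution.

*Upper bound in Theorem 2.* Here $\kappa=1$. Run Split$(K,g)$ with $g=\max\{\lceil\sqrt K\rceil,K_I\}$, and move every cut that lies inside a cluster to the right end of that cluster. This gives $q=\mathcal O(K/g)$ groups of size at most $5g$, and no cluster is divided between groups. Phases 1 and 4 take $\mathcal O(\sqrt K)$ slots.

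Each group runs List$(5g)$, which takes $\mathcal O(g)$ uses. This tells each member its local rank and the active members of its cluster. Take $m=\lfloor\min\{K/g,\tau/8\}\rfloor$, so that $1\le m\le g$. Then $K^\delta m^2\cdot5g\le5K^{3/2+\delta}\le n$, and Lemma 2 applies. The number of slots is
$$\mathcal O(K/m+g)=\mathcal O\big(\sqrt K+K/\tau+K_I\big).$$
This proves (2). ∎

## VII. Conclusion

Because different devices overhear different superpositions, single-antenna devices can detect one another and allocate resources in polynomially fewer slots than there are active devices. With $K^{3/2+\epsilon}$ devices awake, we have determined the optimal acquisition time up to constant factors for scheduling, ranking and in-block detection, for every coherence time $\tau\ge8$. The three tasks have different orders, so ranking is strictly cheaper than the support recovery through which it is obtained in [1].

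One gap remains. With few helpers and long coherence times, the bounds in (1) do not match. For a static channel and no helpers, we have shown only that the optimal exponent lies between $1/2$ and $2/3$.

The results are asymptotic, and no gain at practical network sizes is claimed. The scheme assumes reciprocity, phase synchronization, equal average link gains, shared randomness and a known $K$. The lower bounds do not cover devices that are given their channel gains in advance, as they are in [1].
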